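# Tight Gaps for Scheduling Relaxations of Packing with Order Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how much can be lost when the packing of boxes under temporal order constraints is relaxed to scheduling. Call a schedule *$r$-consistent* if the jobs that run at any $r$ instants can be given fixed positions on the chip. For $n$ jobs, two-dimensional chips of unrestricted size, and every $1\le r\le n$, the worst-case ratio between the optimal makespan of a packing and that of an $r$-consistent schedule is $\Theta(\log(2n/r))$. The case $r=1$ describes a chip on which running jobs can be relocated for free, and it is at least as strong as any relaxation by valid resource constraints. For $r=1$ and a given $W\times H$ chip with $W\ge H\ge2$, the worst-case ratio is $\Theta(H\log H\,\log(2W/H))$. For $r=1$ and a cubical chip of side $N\ge 2$ in fixed dimension $d\ge2$, it is $\Theta(N^{d-1}\log N)$, the same as for the relaxation that only counts cells. All lower bounds use series-parallel orders.

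## 1. Introduction

**Packing and Its Scheduling Relaxations.** Fekete, Köhler, and Teich [6] developed an exact method for packing boxes subject to order constraints. In their main application, a box is a job that occupies a rectangle on a reconfigurable chip (an FPGA) for a given time, and the makespan is to be minimized. Their framework first tries to settle an instance by lower bounds and heuristics, and only then starts a tree search.

They identify resource-constrained project scheduling (RCPSP) as the closest classical problem. By a small example, they show that a schedule can respect the capacity of the chip and still not correspond to a packing, and they point out that the difference grows with the dimension. We ask how far this example can be pushed, and whether stronger relaxations of the same kind can repair the defect.

**FPGAs and Relocation.** A resource constraint inspects one instant at a time. The most that can be required at a single instant is that the running jobs fit on the chip together. Schedules with this property are exactly those that can be executed if running jobs may be relocated at no cost. A stronger relaxation inspects $r$ instants at a time and asks for positions that work for all of them. As $r$ grows from $1$ to the number of jobs, this gives a hierarchy that leads from scheduling to packing.

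**Related Work.** For independent jobs on a one-dimensional chip, the ratio between contiguous and non-contiguous schedules is bounded by a constant; see Błądek et al. [2]. For independent jobs on a two-dimensional chip, a constant bound follows from the volume-based algorithms of Li and Cheng [12]. Additional valid resources can be obtained from the conservative scales of Fekete and Schepers [8]. Côté, Dell'Amico, and Iori [4] solve strip packing problems by strengthening a scheduling relaxation with cuts, each derived from a subset of items that cannot be placed.

The closest earlier work is by Augustine, Banerjee, and Irani [1]. They give an $O(\log n)$-approximation for strip packing with precedence constraints, and show that the optimum can exceed both the area bound and the critical path by a factor of $\Omega(\log n)$. Their example has thin jobs with geometrically decreasing durations, separated by short jobs of full width. Das and Sun [5] use such chains to prove hardness of approximation for resource scheduling. We borrow this use of time scales, as well as the divide-and-conquer idea of [1]. Their examples do not separate scheduling from packing, because a job of full width obstructs the resource relaxation just as much as it obstructs a packing.

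Relocation on FPGAs has been studied for defragmentation and for dynamic data structures [7, 13]. A logarithmic benefit of migration is known in the different setting of throughput maximization under restricted assignment [11]. We know of no earlier worst-case analysis of the relaxations considered here on chips of dimension at least two with order constraints.

**Results of this paper.** Throughout, jobs have fixed orientation, cannot be interrupted, and are ordered only in time.

Our main result is that level $r$ of the hierarchy has a worst-case gap of $\Theta(\log(2n/r))$ on $n$ jobs, for all $1\le r\le n$. The lower bound holds on two-dimensional square chips whose size depends on $n$ and $r$. Consequently, a relaxation may use all valid resource constraints, together with all constraints on start times implied by subinstances of $r$ jobs, and it still has no constant-factor guarantee unless $r=\Omega(n)$. For $r\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$, its gap remains logarithmic. The construction uses five thin rectangles whose positions are subject to a long chain of implications. The chain is contradictory, but becomes satisfiable, with room to spare, when any one of $r+1$ designated links is removed.

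We also determine the gap of the first level in terms of the chip, when the number of jobs is unrestricted. On a $W\times H$ chip with $W\ge H\ge2$ it is
$$\Theta\big(H\log H\,\log(2W/H)\big).$$
On a cubical chip of side $N$ in fixed dimension $d\ge2$ it is $\Theta(N^{d-1}\log N)$. On such a chip, solving a packing problem exactly at every instant has the same worst-case order of error as merely counting cells. These results limit the quality of relaxations; they are not lower bounds on the size of a search tree.

Section 2 fixes the terminology. Section 3 shows how order constraints turn a geometric conflict into a long delay. Section 4 treats the hierarchy. Section 5 states the results for chips of given size and proves the lower bounds, and Section 6 supplies the matching upper bounds.

## 2. Preliminaries

### 2.1. Architecture Assumptions

A *chip* is a grid of $N_1\times\dots\times N_d$ cells. For $d=2$ we speak of $W=N_1$ columns and $H=N_2$ rows, numbered from $0$, starting at the bottom left. Jobs are placed at integer positions. This is no restriction, since rounding all coordinates down preserves the disjointness of boxes with integer sides. Communication and reconfiguration times are regarded as part of the durations.

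### 2.2. Mathematical Terminology

**Problem instances.** An instance consists of a chip, a set of jobs, and a partial order $\prec$ on the jobs. Job $v$ has a rational duration $p(v)>0$ and an integer *footprint* $w_1(v)\times\dots\times w_d(v)$ that fits on the chip. The number of cells of the footprint is $\operatorname{vol}(v)$. We write $\log$ for the binary logarithm.

**Schedules and packings.** A *schedule* assigns to each job a half-open interval $I(v)\subset[0,\infty)$ of length $p(v)$, such that $I(u)$ lies before $I(v)$ whenever $u\prec v$. Its *length* is the last completion time. Two jobs *overlap* if their intervals intersect. The *slice* at time $t$ is the set of jobs $v$ with $t\in I(v)$.

Given a schedule, a set of jobs is *placeable* if each of them can be given one position so that overlapping jobs of the set use disjoint cells. A *packing* is a schedule together with such a placement of all jobs. The least length of a packing is $\mathrm{OPT}$.

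**Relaxations.** For $r\ge1$, a schedule is *$r$-consistent* if every union of at most $r$ slices is placeable. It is *$0$-consistent* if no slice needs more cells than the chip has. Let $T_r$ be the least length of an $r$-consistent schedule. For $n$ jobs,
$$T_0\le T_1\le\dots\le T_n=\mathrm{OPT}.$$
Here $T_0$ is the RCPSP bound with the cells as the only resource. Call a resource constraint *valid* if it is satisfied by every set of jobs whose footprints fit on the chip together. An RCPSP with any number of valid resources has optimum at most $T_1$. Note also that any $r$ jobs of an $r$-consistent schedule are placeable.

## 3. Turning Conflicts into Delay

On a $2\times2$ chip, run two $1\times1$ jobs for two time units. Alongside them, run a $2\times1$ job and then a $1\times2$ job for one time unit each. Every slice fits. Yet the schedule is not placeable, since the two larger jobs together leave only one cell untouched.

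A conflict like this can be avoided by a short delay. We now repeat conflicts on many time scales, so that avoiding them becomes expensive.

### 3.1. A General Framework

For an instance $P$, let $|P|$ be the largest total duration of a chain. Write $P;Q$ for the series composition, in which all jobs of $P$ precede all jobs of $Q$.

The *ladder* with $m$ levels and footprint $f$ over $Q$ is the following instance $L_m$. Let $L_0=Q$. To obtain $L_i$, take $L_{i-1};L_{i-1}$ and add one job with footprint $f$ and duration $2^i|Q|$, incomparable to all others. This job is a *rung* of level $i$, and $L_{i-1};L_{i-1}$ is its *body*. The $2^m$ copies of $Q$ are the *leaves* of the ladder. The rungs of any one level, taken with their bodies, are ordered in series. Their durations add up to $|L_m|=2^m|Q|$.

A *scheme* consists of *stages* $g=1,\dots,G$. Stage $g$ has a footprint $f_g$, a multiplicity $m_g\ge1$, and a *gate* $\Gamma_g$. The gate is a chain of $s_g\ge1$ jobs, called *barriers*, each of duration $1/s_g$. Put $k=\sum_g m_g$ and let $P_{G+1}$ be empty. For $g=G,\dots,1$, define

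- $Q_g$ as the series composition of $k$ copies of $\Gamma_g;P_{g+1}$;
- $P_g$ as the ladder with $m_g$ levels and footprint $f_g$ over $Q_g$.

The instance of the scheme is $P_1$, and we write $T=|P_1|$. Its order is series-parallel. We record four properties.

**L1:** Two distinct jobs are incomparable only if one is a rung and the other lies in its body. The latter job is then strictly shorter.

**L2:** The *nominal schedule*, in which every job starts as early as the order permits, has length $T$. Each nonempty slice consists of one barrier, say of stage $g$, and one rung from each level of each stage $1,\dots,g$.

**L3:** The number of jobs is at most $2^kk^G\prod_g(s_g+1)$.

**L4:** The rungs have total duration at least $kT/2$.

Properties L1 and L2 follow by induction from the construction; in the nominal schedule, each rung runs exactly as long as its body. For L3, the number $n_g$ of jobs in $P_g$ satisfies
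$$n_g+1=2^{m_g}\big(1+k(s_g+n_{g+1})\big)\le2^{m_g}k(s_g+1)(n_{g+1}+1).$$
For L4, note that $|P_g|=2^{m_g}k(1+|P_{g+1}|)\ge2k$. Thus the sum of $|P_g|$ over all copies of $P_g$ is
$$T\prod_{j=2}^{g}\frac{|P_j|}{1+|P_j|}\ \ge\ T\Big(1-\frac1{2k}\Big)^k\ \ge\ \frac T2 .$$
Each of the $m_g$ levels of stage $g$ contributes this amount.

### 3.2. Short Schedules Cannot Avoid the Gates

We repeatedly use the following fact: if $u$ overlaps both $v$ and $v'$, then every job $z$ with $v\prec z\prec v'$ is executed within $I(u)$. We also need the usual Vitali covering argument.

**Lemma 3.1.** *Let $R$ be a set of jobs executed within a time window of length $M$. Suppose that for each $u\in R$, the jobs of $R$ that overlap $u$ and are no longer than $u$, including $u$ itself, have total duration at most $c\,p(u)$. Then $R$ has total duration at most $cM$.*

**Proof:** Scan $R$ by nonincreasing duration, and select each job that overlaps no job selected earlier. The selected jobs have total duration at most $M$. Every job of $R$ overlaps a selected job that is at least as long. $\Box$

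Our first application concerns schemes that satisfy two geometric conditions for every $g$.

**F1:** Each barrier of $\Gamma_g$ fits on the chip together with $m_j$ copies of $f_j$ for all $j\le g$.

**F2:** If one copy of $f_g$ is positioned so that each barrier of $\Gamma_g$, taken separately, fits beside it, then this copy covers a corner cell of the chip.

**Lemma 3.2.** *If $d\ge2$ and a scheme satisfies F1 and F2, then its instance has $T_1=T$ and $\mathrm{OPT}\ge kT/2^{d+2}$.*

**Proof:** By L2 and F1, the nominal schedule is $1$-consistent, so $T_1=T$.

Consider an optimal packing. The rungs that cover a corner have total duration at most $2^d\,\mathrm{OPT}$. Let $R$ be the set of all other rungs, and let $u\in R$ belong to stage $g$. By F2, no copy of $\Gamma_g$ is executed within $I(u)$. By L1, the other rungs that overlap $u$ and are no longer than $u$ lie in its body. They are of two kinds.

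- *Rungs of stage $g$.* At most two of each lower level overlap $u$. If there were three, the body of the middle one, which contains a copy of $\Gamma_g$, would be executed within $I(u)$. These rungs therefore have total duration at most $2p(u)$.
- *Rungs of later stages.* Any two copies of $P_{g+1}$ have a copy of $\Gamma_g$ between them, so these rungs lie in a single copy of $P_{g+1}$. Their total duration is at most $k|P_{g+1}|\le|Q_g|\le p(u)$.

Lemma 3.1 applies with $c=4$. Together with L4, it gives $kT/2\le(2^d+4)\,\mathrm{OPT}\le2^{d+1}\mathrm{OPT}$. $\Box$

The second application produces one rung of every stage, all running at once. In a schedule, the *span* of a copy of a subinstance $P$ is the time from its first start to its last completion. Its *speed* is $|P|$ divided by its span, and is at most $1$.

**Lemma 3.3.** *Suppose a copy of $P_g$ has speed $\sigma>4/m_g$. Then it has a rung $u$ of stage $g$ such that a copy of $\Gamma_g$ is executed within $I(u)$. If $g<G$, then $u$ can be chosen so that a copy of $P_{g+1}$ with speed at least $\sigma-4/m_g$ is also executed within $I(u)$.*

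**Proof:** Let $R$ be the set of rungs of stage $g$ in the given copy. Let $\sigma'$ be the largest speed of a leaf $Q_g$ that is executed within the interval of some job of $R$, and let $\sigma'=0$ if there is no such leaf.

Fix $u\in R$ and a level below that of $u$. Consider the rungs of this level that overlap $u$, apart from the first and the last. The leaves in their bodies are executed within $I(u)$, one after another, each at speed at most $\sigma'$. The duration of a rung is $|Q_g|$ times the number of leaves in its body, so these rungs have total duration at most $\sigma'p(u)$.

The first and last rungs of all lower levels contribute at most $2p(u)$. Hence Lemma 3.1 applies with $c=3+m_g\sigma'$ and yields
$$m_g|P_g|\le(3+m_g\sigma')\,|P_g|/\sigma .$$
It follows that $\sigma'\ge\sigma-3/m_g>0$. Choose a leaf of speed $\sigma'$ executed within $I(u)$ for some $u\in R$. This leaf contains a copy of $\Gamma_g$. If $g<G$, one of its $k$ copies of $P_{g+1}$ has span at most $(1+|P_{g+1}|)/\sigma'$. As $|P_{g+1}|\ge2k$, that copy has speed at least $\sigma'-1/(2k)\ge\sigma-4/m_g$. $\Box$

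## 4. Consistency on Many Slices

### 4.1. Five Rods

Fix integers $m,r\ge1$. Let
$$U=2m(r+1),\qquad e_j=2mj\quad(0\le j\le r+1),$$
so that $e_0=0$ and $e_{r+1}=U$. The chip has size $8U\times8U$. We use the following scheme, in which every stage has multiplicity $m$. Footprints are given as width $\times$ height.

| stage $g$ | footprint $f_g$ | barrier $z_g$ |
|---|---|---|
| 1 | $1\times U$ | $8U\times7U$ |
| 2 | $4U\times1$ | $4U\times8U$ |
| 3 | $1\times4U$ | $8U\times4U$ |
| 4 | $5U\times1$ | $3U\times8U$ |
| 5 | $1\times6U$ | $8U\times2U$ |

For $g\ne4$, the gate $\Gamma_g$ consists of $z_g$ alone. The gate $\Gamma_4$ consists of $z_4$ and the following barriers, in any order:
$$A_j:\ (4U-e_j)\times(4U+e_{j+1})\qquad(0\le j\le r),$$
$$B_j:\ (4U+e_j)\times(3U-e_j)\qquad(1\le j\le r).$$

The barriers $z_g$ force the rods into the pattern of Figure 1, in which the third rod can still slide horizontally and the fourth vertically. The barriers $A_j$ and $B_j$ make these two rods push each other outward.

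```
+--------------------------------+
|                                |
|            top room            |
|                                |
|========u4==========            |
|                 :              |
|    left room    :              |
|                 #              |
|                 #  right room  |
|                 # u3           |
|======u2======== #              |
|# u1             #              |
+--------------------------------+
```

*Figure 1. The first four rods and the three rooms between them (not to scale). The fifth rod, which is not shown, keeps $u_4$ away from the top.*

### 4.2. Implied Positions

**Lemma 4.1.** *There are no pairwise disjoint rectangles $u_1,\dots,u_5$ on the chip, with footprints $f_1,\dots,f_5$, such that for every $g$, each barrier of $\Gamma_g$ can be placed disjointly from $u_1,\dots,u_g$.*

**Proof:** Suppose such rectangles exist. For odd $g$, the barrier $z_g$ spans all columns and leaves exactly as many rows as $u_g$ needs. These rows must be consecutive, so $u_g$ touches the top or the bottom. Moreover, the rows of $u_g$ contain the rows of $u_1,\dots,u_{g-1}$. For even $g$, the same argument shows that $u_g$ touches the left or the right side, and that its columns contain those of $u_1,\dots,u_{g-1}$.

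After reflections, $u_1$ touches the bottom and $u_2$ touches the left side. By the containments, $u_3$ and $u_5$ touch the bottom, and $u_4$ touches the left side. Let $y'$ be the row of $u_2$, let $x$ be the column of $u_3$, and let $y$ be the row of $u_4$. Each of these three rods must avoid the preceding rod and lie within the extent of the next. Therefore
$$U\le y'<4U,\qquad 4U\le x<5U,\qquad 4U\le y<6U. \tag{1}$$

Each $A_j$ and each $B_j$ is wider than $3U$ and higher than $2U$. Being too wide to lie to the right of $u_4$, it lies above or below $u_4$. If it lies below, then it is too high to lie above $u_3$. This leaves three possibilities:

(a) it lies above $u_4$, within $8U-y-1$ rows;

(b) it lies to the right of $u_3$, within $8U-x-1$ columns;

(c) it lies below $u_4$ and to the left of $u_3$.

The barrier $A_j$ is higher than $4U$, which excludes (a). Case (b) gives $x<4U+e_j$. In case (c), there are fewer than $U$ columns between $u_2$ and $u_3$, and fewer than $4U$ rows below $u_2$. So $A_j$ lies between $u_2$ and $u_4$, and $4U+e_{j+1}\le y-y'-1<y-U$.

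The barrier $B_j$ is at least $4U$ wide, which excludes (b). Case (a) gives $y<5U+e_j$, and case (c) gives $x\ge4U+e_j$.

We have obtained two families of implications.

**I1:** If $x\ge4U+e_j$, then $y\ge5U+e_{j+1}$, for $0\le j\le r$.

**I2:** If $y\ge5U+e_j$, then $x\ge4U+e_j$, for $1\le j\le r$.

By (1) we have $x\ge4U+e_0$. Applying I1 and I2 alternately leads to $y\ge5U+e_{r+1}=6U$, contrary to (1). $\Box$

With one link missing, there is room for $m$ copies of every rod.

**Lemma 4.2.** *Let $0\le q\le r$. In the nominal schedule, the set of all jobs other than the copies of $A_q$ is placeable.*

**Proof:** Put $e=e_q$, so that $e+2m\le U$. Let all vertical rungs touch the bottom, and let all horizontal rungs touch the left side. For $0\le i<m$, place the rungs of level $i+1$ as follows.

| stage 1 | stage 2 | stage 3 | stage 4 | stage 5 |
|---|---|---|---|---|
| column $i$ | row $U+i$ | column $4U+e+i$ | row $5U+e+m+i$ | column $5U+i$ |

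These $5m$ rectangles are pairwise disjoint. By L2, it remains to place each barrier of stage $g$ disjointly from the rungs of stages $1,\dots,g$.

For odd $g$, those rungs lie within the rows of stage $g$, so $z_g$ fits at the top. For even $g$, they lie within the columns of stage $g$, so $z_g$ fits at the right. Stages $1$ to $4$ also leave the following rooms free.

| room | columns | rows | size |
|---|---|---|---|
| left | $[0,\,4U+e)$ | $[U+m,\,5U+e+m)$ | $(4U+e)\times(4U+e)$ |
| right | $[4U+e+m,\,8U)$ | $[0,\,5U+e+m)$ | $(4U-e-m)\times(5U+e+m)$ |
| top | $[0,\,8U)$ | $[5U+e+2m,\,8U)$ | $8U\times(3U-e-2m)$ |

The left room holds $A_j$ for $j<q$, since then $e_{j+1}\le e$. It also holds $B_j$ for $j\le q$. For $j>q$ we have $e_j\ge e+2m$, so the right room holds $A_j$ and the top room holds $B_j$. $\Box$

**Proposition 4.3.** *For all integers $m,r\ge1$, there is an instance with at most $2^{27m}r$ jobs and a series-parallel order, on a square chip of side $16m(r+1)$, such that $\mathrm{OPT}\ge\frac m{20}T_r$.*

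**Proof:** Take the instance of the scheme above. By L3, it has at most $2^{5m}(5m)^5\cdot16(2r+3)\le2^{27m}r$ jobs.

A slice of the nominal schedule contains at most one barrier. Hence any $r$ slices miss all copies of some $A_q$, and their union is placeable by Lemma 4.2. Thus $T_r=T$.

Suppose a packing is shorter than $mT/20$. Then $P_1$ has speed greater than $20/m$, and Lemma 3.3 can be applied five times in succession. We obtain rungs $u_1,\dots,u_5$ of stages $1,\dots,5$ with $I(u_1)\supseteq\dots\supseteq I(u_5)$, such that a copy of $\Gamma_g$ is executed within $I(u_g)$ for each $g$. Their positions contradict Lemma 4.1. $\Box$

### 4.3. The Gap at Every Level

Up to a constant factor, no instance can be worse.

**Theorem 4.4.** *Let $1\le r\le n$. Every instance with at most $n$ jobs, on any chip, satisfies*
$$\mathrm{OPT}\le\big(1+\lceil\log(n/r)\rceil\big)\,T_r .$$
*There is an instance with at most $n$ jobs and a series-parallel order, on some two-dimensional square chip, with*
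$$\mathrm{OPT}\ge c\,\log(2n/r)\,T_r ,$$
*where $c>0$ is an absolute constant.*

**Proof:** For the lower bound, apply Proposition 4.3 with $m=\lfloor\log(n/r)/27\rfloor$. If this number is $0$, then $\log(2n/r)<28$ and a single job suffices.

For the upper bound, we adapt the recursion of [1]. Fix an $r$-consistent schedule. We show by induction on $i$ that a set $S$ of at most $2^ir$ jobs, whose intervals lie in a window of length $M$, has a packing of length at most $(i+1)M$.

For $i=0$, the set $S$ is placeable as scheduled. For $i>0$ and nonempty $S$, let $t$ be the $\lceil|S|/2\rceil$-th smallest start time. Split $S$ into the jobs completed by time $t$, those running at $t$, and those starting after $t$. The first and third parts have at most $|S|/2$ jobs each and lie in complementary parts of the window. By induction, they have packings of total length at most $iM$. The second part is contained in a slice, so its jobs can all start together and finish within time $M$. Executing the three parts in this order respects $\prec$. $\Box$

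## 5. Chips of Given Size

For a given device, the number of jobs may be arbitrarily large, and Theorem 4.4 says little. The following two theorems determine what relocation is worth in that situation.

**Theorem 5.1.** *Let $W\ge H\ge2$. Over all instances on a $W\times H$ chip,*
$$\sup\ \mathrm{OPT}/T_1=\Theta\big(H\log H\,\log(2W/H)\big),$$
*with absolute constants.*

**Theorem 5.2.** *Fix $d\ge2$, and consider the $d$-dimensional chip with all sides equal to $N\ge2$. Over all instances on this chip, both $\sup\mathrm{OPT}/T_0$ and $\sup\mathrm{OPT}/T_1$ are $\Theta(N^{d-1}\log N)$. Over the instances with at most $n\ge2$ jobs,*
$$\sup\ \mathrm{OPT}/T_1=\Theta\big(\min\{\log n,\ N^{d-1}\log N\}\big).$$
*The constants depend only on $d$.*

The upper bounds are proved in Section 6. For the lower bounds, Lemma 3.2 reduces the task to finding schemes that satisfy F1 and F2 and have large total multiplicity.

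**Proof of the lower bound in Theorem 5.1:** Let $J=\lfloor\log(W/H)\rfloor$. There is one stage for each pair $(h,w)$, taken in lexicographic order, where $w\in\{1,2,4,\dots,2^J\}$ and $h$ is as follows.

- If $H\ge8$, then $h$ ranges over $1,\dots,\lfloor H/8\rfloor$, and the multiplicity is $\mu_h=\lfloor H/(8h)\rfloor$.
- If $H<8$, then $h=1$, and the multiplicity is $\mu_1=1$.

The footprint of stage $(h,w)$ is $w\times h$. Its gate has two barriers,
$$z:\ W\times(H-h),\qquad z':\ (W-w)\times(H-h+1).$$
Since $\mu_h\ge H/(16h)$, the total multiplicity is $k=(J+1)\sum_h\mu_h=\Omega(H\log H\,\log(2W/H))$.

A $w\times h$ rectangle and $z$ can only be separated vertically, and their heights add up to $H$. So the rectangle touches the top or the bottom. The rectangle and $z'$ can only be separated horizontally, and their widths add up to $W$. So it also touches the left or the right side. This proves F2.

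For F1, first let $H\ge8$. We use the guarantee for next-fit decreasing shelf packing [3]: rectangles of height at most $h$, width at most $b$, and total area $a$ fit into a rectangle of height $h$ and width $2a/h+b$. Counted with multiplicities, the footprints of any one height have total area at most $(H/8)2^{J+1}\le W/4$. Thus all footprints of height at most $h$ fit into $h$ rows and $W/2+W/H\le5W/8$ columns. In particular, they fit below $z$.

Now put $z'$ in the top right corner. The footprints of height at most $h-1$ fit directly below it, because $W-w\ge7W/8$. The first $w$ columns are still free, and they contain $2\mu_h$ shelves of height $h$. Put one footprint of width $w$ on each of $\mu_h$ shelves. On each of the other $\mu_h$ shelves, put one footprint of each width $1,2,\dots,w/2$.

If $H<8$, the same shelves work for $z'$. The row below $z$ holds all footprints, since $2^{J+1}\le W$. Lemma 3.2 completes the proof. $\Box$

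**Proof of the lower bounds in Theorem 5.2:** All ratios are at least $1$, so we may assume $N\ge64$. Let $\Phi=N^{d-1}$ be the number of lines of cells parallel to the first axis. For $\ell=1,\dots,\lfloor\sqrt N\rfloor$, stage $\ell$ has the rod $\ell\times1\times\dots\times1$ as its footprint, and multiplicity
$$m_\ell=\lfloor\Phi/(8\ell)\rfloor\ \ge\ \Phi/(16\ell)\ \ge\ \sqrt N/16 .$$
The total multiplicity is $K=\Theta(N^{d-1}\log N)$.

The gate of stage $\ell$ has $d$ barriers. The first side of $z_1$ is $N-\ell$. For $j\ge2$, the first side of $z_j$ is $N-\ell+1$ and its $j$-th side is $N-1$. All other sides are $N$. For every $j$, the rod can be separated from $z_j$ only in direction $j$, where the two sides add up to $N$. This proves F2.

For F1, observe that the rods of stages $1,\dots,\lambda$ have total length at most $\lambda\Phi/8$. Next fit packs them into at most $\Phi/4+1\le\Phi/2$ segments of length $\lambda$. Taking $\lambda=\ell$ settles the barrier $z_1$.

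For $j\ge2$, push $z_j$ into the corner opposite the origin. It leaves $\Phi/N$ complete lines, which hold $(\Phi/N)\lfloor N/\ell\rfloor\ge m_\ell$ rods of length $\ell$. It also leaves the first $\ell-1$ cells of at least $\Phi/2$ other lines, which hold all shorter rods. This proves F1, and Lemma 3.2 gives $\mathrm{OPT}/T_0\ge\mathrm{OPT}/T_1=\Omega(K)$.

To control the number of jobs, let $1\le k\le K$. Keep an initial sequence of stages, and reduce the last multiplicity so that the total is $k$. Conditions F1 and F2 remain valid, and there are $G\le1+16k/\sqrt N$ stages. By L3 and $k\le N^d$, the logarithm of the number of jobs is at most
$$k+\log\big((d+1)k\big)+\frac{16k}{\sqrt N}\log\big((d+1)N^d\big)\le Ck$$
for a constant $C$ depending only on $d$. Choose $k=\min\{K,\lfloor(\log n)/C\rfloor\}$. If this is $0$, then $n$ is bounded and a single job suffices. $\Box$

## 6. Converting Schedules into Packings

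### 6.1. Weights and Zones

Fix a $0$-consistent schedule of length $T$, and let $\Phi=N_2\cdots N_d$. A job $z$ is *wide* if $w_1(z)>N_1/2$, and *narrow* otherwise. A wide job $z$ *obstructs* a narrow job $v$ if the two overlap and $w_j(v)+w_j(z)>N_j$ for all $j\ge2$.

For narrow $v$, let $X(v)$ be the minimum of $N_1-w_1(z)$ over all jobs $z$ that obstruct $v$, and let $X(v)=N_1/2$ if there are none. The *weight* of a job is
$$\omega(v)=\begin{cases}w_1(v)/X(v)&\text{if $v$ is narrow and }w_1(v)\le X(v),\\ 1&\text{otherwise.}\end{cases}$$
Thus $\omega(v)\le1$ for all jobs, and $\omega(v)X(v)\le w_1(v)$ for all narrow jobs.

We use Gergov's theorem on dynamic storage allocation [9]: if items with fixed time intervals have total size at most $L$ at every instant, then they can be given fixed contiguous address ranges within a memory of size $3L$, such that items present at the same time have disjoint ranges.

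**Lemma 6.1.** *If every slice has total weight at most $\Lambda$, then $\mathrm{OPT}\le(1+24\Lambda)T$.*

**Proof:** Call $v$ *light* if $\omega(v)\le1/24$, and *heavy* otherwise. Assign a light job $v$ to *zone* $j$, where $2^{j+1}\le X(v)<2^{j+2}$. Then $w_1(v)<2^j/6$.

We build a new schedule greedily. A job $v$ becomes *ready* once we have completed all jobs whose original intervals lie before $I(v)$. Start a ready job whenever this preserves two rules.

**Z1:** At most one heavy job is running.

**Z2:** For every $j$, the running jobs of zone $j$ have total width $w_1$ at most $2^j/3$.

Whenever a ready job waits, the running jobs have total weight above $1/24$. Indeed, either a heavy job is running, or the running jobs of some zone $j$ have total width above $2^j/6$, and each of them has $X(v)<2^{j+2}$. The total time during which some ready job waits is therefore at most $24\sum_v\omega(v)p(v)\le24\Lambda T$.

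As in Graham's analysis of list scheduling [10], start at a job that finishes last, and repeatedly pass to the job whose completion made the current one ready. The jobs found in this way have disjoint original intervals, so their durations add up to at most $T$. At every instant, one of them is running or is ready and waiting. Hence the new schedule has length at most $(1+24\Lambda)T$.

It remains to choose positions. Put every heavy job in the corner opposite the origin. By Z2 and Gergov's theorem, the jobs of zone $j$ can be placed with their first coordinates in $[2^j,2^{j+1})$. In all other directions they start at $0$. No two light jobs collide, and by Z1 no two heavy jobs collide.

Suppose a light job $v$ and a heavy job $z$ overlap in the new schedule. By the definition of readiness, they also overlap in the original one. The first coordinates of the cells of $v$ are less than $X(v)\le N_1/2$. If $z$ is narrow or obstructs $v$, its first coordinates are at least $N_1-w_1(z)\ge X(v)$. Otherwise $w_i(v)+w_i(z)\le N_i$ for some $i\ge2$, and the two jobs are separated in direction $i$. $\Box$

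### 6.2. The Weight of a Slice

Fix the slice at time $t$. It has at most $2\Phi$ wide jobs, since each of them uses more than $N_1/2$ cells.

For each narrow job $v$ of the slice, choose a time $\tau(v)\in I(v)$. If $v$ is obstructed, choose a time at which an obstructing job attaining $X(v)$ is running. Otherwise let $\tau(v)=t$. Form one list of the jobs with $\tau(v)\ge t$, by nonincreasing $\tau$, and another of the jobs with $\tau(v)<t$, by nondecreasing $\tau$.

Let $v_1,v_2,\dots$ be either list. Since $I(v)$ contains both $t$ and $\tau(v)$, all of $v_1,\dots,v_i$ are running at time $\tau(v_i)$. Put $S_i=\operatorname{vol}(v_1)+\dots+\operatorname{vol}(v_i)$. We claim that
$$S_i\le2\Phi\,X(v_i)+\sum_{j\ge2}w_j(v_i)\frac{N_1\Phi}{N_j}. \tag{2}$$
If $v_i$ is not obstructed, the first term is the volume of the chip. Otherwise, $v_1,\dots,v_i$ share a slice with the chosen obstructing job $z$, which is wide and hence is not among them. This job leaves at most $\sum_{j\ge1}(N_j-w_j(z))N_1\Phi/N_j$ cells. As $N_1-w_1(z)=X(v_i)$ and $N_j-w_j(z)<w_j(v_i)$ for $j\ge2$, inequality (2) follows.

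We also need an elementary estimate. If $S_i$ are the partial sums of any sequence of positive numbers $a_i$, then $a_i/S_i\le\ln(S_i/S_{i-1})$ for $i\ge2$. Consequently, for $0<\alpha\le\beta$,
$$\sum_{i:\ \alpha\le S_i\le\beta}\frac{a_i}{S_i}\le1+\ln\frac\beta\alpha . \tag{3}$$

**Proof of the upper bounds in Theorem 5.2:** Start from a $0$-consistent schedule of length $T_0$. On a cubical chip, multiplying (2) by $\omega(v_i)$ gives
$$\omega(v_i)S_i\le\Phi\Big(2w_1(v_i)+\sum_{j\ge2}w_j(v_i)\Big)\le(d+1)\,\Phi\operatorname{vol}(v_i).$$
By (3), each list has weight at most $(d+1)\Phi(1+d\ln N)$. Lemma 6.1 now shows that $\mathrm{OPT}=O(N^{d-1}\log N)\,T_0$. The same bound holds with $T_1\ge T_0$. The bound in terms of $n$ is Theorem 4.4 with $r=1$. $\Box$

For oblong chips we use the geometry of the slices as well.

**Proof of the upper bound in Theorem 5.1:** Start from a $1$-consistent schedule of length $T_1$, and consider one list of one slice. Write $h_i=w_2(v_i)$. Let $S_i'$ be the total area of those jobs among $v_1,\dots,v_i$ whose height is exactly $h_i$. Then
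$$S_i\le2H\,X(v_i)+h_iW,\qquad S_i'\le2H\,X(v_i). \tag{4}$$
The first inequality is (2). The second is clear if $v_i$ is not obstructed. Otherwise, consider a placement of the slice at $\tau(v_i)$. Every job of height $h_i$ shares a row with the obstructing job. So the jobs counted by $S_i'$ lie within the $X(v_i)$ columns that it leaves free.

We distinguish two types of jobs.

*Type 1: $S_i\ge2h_iW$.* By (4) we have $X(v_i)\ge S_i/(4H)$, so $\omega(v_i)\le4H\operatorname{vol}(v_i)/S_i$. Since $W\le S_i\le WH$, estimate (3) bounds the total weight of these jobs by $4H(1+\ln H)$.

*Type 2: $S_i<2h_iW$.* Let $a(h)$ be the total area of the jobs of this type with height $h$. They form an initial segment of the jobs of height $h$ in the list, so each of them has $S_i'\le a(h)$. Fewer than $H/h$ of them have $S_i'<H$. For the others, (4) gives
$$\omega(v_i)\le\frac{2H}{h}\cdot\frac{\operatorname{vol}(v_i)}{S_i'}.$$
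By (3), the jobs of type 2 and height $h$ therefore have total weight at most
$$\frac{3H}{h}\Big(1+\ln\Big(1+\frac{a(h)}H\Big)\Big).$$

Now let $b\le H$ be a power of two. Applying the condition for type 2 to the last such job with height in $[b,2b)$ shows that $\sum_{b\le h<2b}a(h)\le4bW$. By concavity of the logarithm, these $b$ heights together contribute at most $3H(1+\ln(1+4W/H))$. There are at most $1+\log H$ values of $b$.

Adding the wide jobs and both lists, we find that every slice has weight at most
$$2H+8H(1+\ln H)+6H(1+\log H)\big(1+\ln(1+4W/H)\big).$$
For $W\ge H\ge2$, this is $O(H\log H\,\log(2W/H))$, and Lemma 6.1 completes the proof. $\Box$

### 6.3. Boundary Cases

The assumption $H\ge2$ matters. On a chip with one row, dyadic rounding gives $\mathrm{OPT}\le4T_0$. Stretch time by a factor of $4$, and execute each job $v$ in a dyadic subinterval of its stretched interval that has length at least $p(v)$. Any two such subintervals are nested or disjoint, so the jobs can be stacked from the left in order of nesting. With two rows, by contrast, Theorem 5.1 gives a gap of $\Theta(\log W)$.

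One dependence remains open. For fixed $r\ge2$ on an $N\times N$ chip, Proposition 4.3 gives a gap of $\Omega(N)$ whenever $16(r+1)$ divides $N$, while Theorem 5.2 gives $O(N\log N)$. We do not know whether the logarithmic factor persists beyond the first level.
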